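# Randomised orienteering with time-windows and updating delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Orienteering Problem with Time Window and Delay (OPTiWinD) of Demange, Ellison and Jouve, a unit-speed vehicle on $[-1,1]$ faces at most $n$ weighted requests. They are revealed online, at least $T$ time units apart, and each expires after time 2. For $T=0$, the best deterministic competitive ratio is $1/n$. We determine how far randomisation improves on this, against an oblivious adversary that releases nothing before time 1. One random bit guarantees the ratio $1/2$, and for $T=0$ no larger constant is possible. More precisely, with $k=\min\{n,2\log_2(1/T)\}$, the optimal ratio is $\frac12+\frac{1+o(1)}{4k}$ as $k\to\infty$. The second term doubles if requests are confined to the two ends, so the ends are not the worst case. For $1\le T<2$, $J=\lfloor 2/(2-T)\rfloor$ and $n\ge J+2$, the best guarantee on the expected fraction of the weight served is exactly $(J+1)/(J+2)$. Even an offline algorithm cannot guarantee more.

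## 1 Introduction and related work

### 1.1 Defining the problem

Consider a firefighting crew in charge of a stretch of road. Fires are reported one after another, each with an estimate of the damage it would cause, and each can be contained only for a limited time. Assessing a fire takes time, so two reports are separated by a minimum delay. Demange, Ellison and Jouve [7] introduced OPTiWinD to model this situation. The crew is a vehicle, the fires are weighted requests, and the aim is to maximise the weight of the requests visited within their time windows. A window lasts exactly as long as it takes to cross the territory.

The negative results of [7] rely on an adversary that watches the vehicle and releases a request behind it just before it reaches its target. Fires do not watch the crew. It is therefore natural to fix the instance in advance and let the vehicle make random choices.

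It is easy to serve half of the weight in this setting, by shuttling between the two ends and ignoring the reports. The question is how much can be gained by reading them. We show that, in the worst case, the gain vanishes when requests are numerous and the delay is small. Assuming that the vehicle has one time unit to position itself, we find the exact asymptotic rate.

### 1.2 Related work

The closest work is [7], which treats deterministic algorithms. It shows that the optimal competitive ratio is $1/n$ for $n\ge3$ and $T<1/(2^{n-1}-2)$. For $1\le T<2$ it gives the optimal ratio exactly; for fixed $T$, this ratio tends to $1/4$ as $n$ grows. The adversaries behind these results use only the two ends of the segment. Our adversaries borrow from [7] the idea of halving the gaps between releases.

Without delay, the problem is a weighted form of the Dynamic Traveling Repair Problem of Irani, Lu and Regan [9] and of the Whack-a-Mole Problem of Gutiérrez et al. [8]. Azar and Vardi [4] give bounds, also valid for randomised algorithms, for a version with service times and long windows. With unit service times and windows as short as the diameter, Chawla and Christou [5] show that no randomised algorithm has a constant ratio on general networks. To our knowledge, the randomised ratio on a segment with windows equal to its length has not been determined, with or without delay.

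An algorithm that ignores the requests is a strategy in a continuous patrolling game. That game was solved on the segment by Alpern et al. [2]. We use two known patrols as building blocks: the shuttle with a random phase, and the tour that pauses at each end for the length of a window [1, 2]. Negative results for patrolling do not apply here, since our vehicle sees the requests. We also use two standard devices of online computation: following one of several simulated strategies at random (see [3]), and randomly shifted geometric thresholds (see [6]).

## 2 Preliminaries

### 2.1 Definitions and notations

A request $f=(x,t,\delta)$ has a location $x\in[-1,1]$, a release time $t$ and a weight $\delta>0$. Its *depth* is $\eta=1-|x|$. It is a *right* request if $x\ge0$ and a *left* request otherwise. An *itinerary* is a 1-Lipschitz map $p:[0,\infty)\to[-1,1]$ with $p(0)=0$. It serves $f$ if $p(s)=x$ for some $s\in[t,t+2]$.

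Let $\mathcal I_{n,T}$ be the set of instances with at most $n$ requests, whose release times are at least 1 and differ pairwise by at least $T$.

**Remark 1.** The definition in [7] allows releases before time 1, although the adversaries behind the results quoted above start at time 1. Our negative results and the guarantee $1/2$ remain valid if earlier releases are allowed. Our guarantees above $1/2$ use the first time unit to position the vehicle.

### 2.2 Performance and competitive ratio

A deterministic algorithm is *online* if its position at any time $s$ depends only on the requests released before $s$. A *randomised* online algorithm is a probability distribution over such algorithms. It may depend on $n$ and $T$. The adversary is *oblivious*: it knows the distribution but not the outcome.

For an instance $I$, let $W(I)$ be the total weight, $ALG(I)$ the weight served by the algorithm, and $OPT(I)$ the largest weight served by an itinerary. The optimal randomised *performance* and *competitive ratio* are
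$$\tilde\lambda_{n,T}=\sup_{ALG}\ \inf_{I}\frac{\mathbb E\,ALG(I)}{W(I)},\qquad \tilde\gamma_{n,T}=\sup_{ALG}\ \inf_{I}\frac{\mathbb E\,ALG(I)}{OPT(I)},$$
where $I$ ranges over the non-empty instances of $\mathcal I_{n,T}$. Thus $\tilde\lambda_{n,T}\le\tilde\gamma_{n,T}\le1$, and negative results are upper bounds. An algorithm is $\gamma$-*competitive* if $\mathbb E\,ALG(I)\ge\gamma\,OPT(I)$ for all these instances.

**Remark 2.** We describe algorithms through a *fleet* of $N$ imaginary vehicles, moved online from arbitrary positions at time 1. The real vehicle picks one uniformly at random, joins it by time 1 and follows it. If $c(f)$ distinct vehicles of the fleet serve $f$, then $f$ is served with probability $\mathbb E\,c(f)/N$.

### 2.3 Summary of results

Let
$$k=\min\{n,\,2\log_2(1/T)\}\quad(0\le T\le\tfrac12),\qquad J=\Big\lfloor\frac2{2-T}\Big\rfloor\quad(1\le T<2),$$
with $k=n$ when $T=0$. The table compares our results with the deterministic ones. The terms $o(1)$ refer to $k\to\infty$.

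| Delay | Deterministic ratio [7] | Randomised performance | Randomised ratio |
|---|---|---|---|
| $T=0$ | $\frac1n$ | $\frac12+O(\frac1n)$ | $\frac12+\frac{1+o(1)}{4n}$ |
| $0<T\le\frac12$ | $\frac1n$ if $T<\frac1{2^{n-1}-2}$ | $\frac12+O(\frac1k)$ | $\frac12+\frac{1+o(1)}{4k}$ |
| $1\le T<2$, $n\ge J+2$ | tends to $\frac14$ as $n\to\infty$ | $1-\frac1{J+2}$ | between $1-\frac1{J+2}$ and $1-\frac1{J+4}$ |

Sections 3, 4 and 5 treat no delay, large delays and small delays. The main result is Theorem 3. Section 6 extends the negative results to other spaces.

## 3 Randomised OPTiWinD with no Delay

In this section we show that $1/2$ is the best constant ratio when $T=0$. A *shuttle* is a vehicle that goes back and forth between $-1$ and $1$ at full speed.

**Lemma 1.** *(a) A shuttle that leaves 0 at time 0 in a uniformly random direction serves each request with probability at least $1/2$.*

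*(b) A shuttle with a uniformly random phase serves a request of depth $\eta$ with probability $(1+\eta)/2$.*

*Proof.* (a) The two possible itineraries are $p(s)$ and $-p(s)=p(s+2)$. During a window they jointly visit all the points that $p$ visits in time 4, that is, the whole segment.

(b) The shuttle has period 4, and the gaps between its visits to the location are alternately $2\eta$ and $4-2\eta$. The phases for which a visit falls in the window have measure $2\eta+2$. ∎

To beat $1/2$, the vehicle must sometimes serve two almost simultaneous requests at opposite ends. This forces it to leave one end at once. The next lemma says that it can do so only once in a suitable sequence of occasions.

**Definition 1.** Let $u>0$. An itinerary $p$ *dashes from $z$ at time $r$*, with tolerance $u$, if it visits $z$ during $[r,r+u]$ and $|p(s)-z|\ge s-r-u$ for all $s\in[r,r+1]$. A *ladder* with tolerance $u$ is a sequence of times
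$$r_i=r_1+3u\,(2^{K-1}-2^{K-i}),\quad 1\le i\le K,\qquad\text{where }3u\,2^{K-1}\le1 .$$

For $i<K$, we have $r_{i+1}-r_i\ge3u$ and $2r_{i+1}-r_i=r_K+3u$.

**Lemma 2.** *Let $r_1,\dots,r_K$ be a ladder with tolerance $u$. Let $I_1,\dots,I_K$ be instances such that, for $i<j$, $I_i$ and $I_j$ have the same requests before time $r_{i+1}$. For a given point $z$ and a given deterministic online algorithm, there is at most one $i$ such that the itinerary on $I_i$ dashes from $z$ at time $r_i$ with tolerance $u$.*

*Proof.* Suppose that $i<j$ are two such indices. The two itineraries agree up to time $r_{i+1}$, when they are at distance at least $r_{i+1}-r_i-u$ from $z$. On $I_j$, the vehicle cannot then return to $z$ before time $2r_{i+1}-r_i-u=r_K+2u$. Hence it does not visit $z$ during $[r_j,r_j+u]$, a contradiction. ∎

**Lemma 3.** *Let $K\ge1$ be an integer, and let $\tau>0$ satisfy $\tau\ge T$ and $h:=2^{K+1}\tau\le1$. Let $r\ge1$, and let $I\in\mathcal I_{n-2K,T}$ be a possibly empty instance with no release after $r-\tau$. Suppose that a randomised algorithm is $\gamma$-competitive on $\mathcal I_{n,T}$. Let $q$ be the probability that, on $I$, the vehicle is at distance less than $h$ from a given end $\sigma\in\{-1,1\}$ at time $r$. Then*
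$$\gamma\le\frac12+\frac q{2K}.$$

*Proof.* Fix $\epsilon>0$ and take the ladder $r=r_1,\dots,r_K$ with tolerance $\tau$. The $i$-th *pair* consists of the requests $(\sigma,r_i,w_i)$ and $(-\sigma,r_i+\tau,w_i)$. We choose $w_i$ so large that $I$ and all earlier pairs together weigh at most $\epsilon w_i$. Let $I_i\in\mathcal I_{n,T}$ consist of $I$ and the first $i$ pairs. A vehicle that leaves $\sigma$ at time $r_i$ and crosses the segment serves the whole $i$-th pair, so $OPT(I_i)\ge2w_i$.

Conversely, consider an itinerary that serves the whole $i$-th pair. It cannot serve $-\sigma$ first, as it would then reach $\sigma$ after $r_i+2$. So it visits $\sigma$ during $[r_i,r_i+\tau]$ and $-\sigma$ during $[r_i+2,r_i+\tau+2]$. It therefore dashes from $\sigma$ at time $r_i$. Since $r_K+\tau-r<h$, it is also at distance less than $h$ from $\sigma$ at time $r$.

The position at time $r$ is the same on $I$ and on every $I_i$. By Lemma 2, the probabilities of serving the whole $i$-th pair on $I_i$ thus sum to at most $q$. For some $i$ this probability is at most $q/K$, and then
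$$2\gamma w_i\le\mathbb E\,ALG(I_i)\le(1+q/K+\epsilon)\,w_i .$$
Letting $\epsilon\to0$ gives the result. ∎

**Theorem 1.** *For $n\ge2$, we have $\displaystyle\frac12\le\tilde\lambda_{n,0}\le\tilde\gamma_{n,0}\le\frac12+\frac1{4\lfloor n/2\rfloor}$.*

*Proof.* The first inequality is Lemma 1(a). For the last, apply Lemma 3 with $I$ empty, $r=1$, $K=\lfloor n/2\rfloor$ and $\tau=2^{-K-1}$. Then $h=1$, and one of the two ends has $q\le1/2$. ∎

## 4 Randomised OPTiWinD with Large Delays

For every fixed $T\in[1,2)$, the deterministic performance tends to $1/4$. We now show that a randomised algorithm, which does not even look at the weights, matches the worst-case performance of the offline optimum.

**Theorem 2.** *Let $1\le T<2$, $J=\lfloor2/(2-T)\rfloor$ and $n\ge J+2$. With release times at least 1, we have*
$$\tilde\lambda_{n,T}=\inf_{I\in\mathcal I_{n,T}}\frac{OPT(I)}{W(I)}=1-\frac1{J+2}\qquad\text{and}\qquad1-\frac1{J+2}\le\tilde\gamma_{n,T}\le1-\frac1{J+4}.$$

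*Proof.* We first give the strategy of the adversary, then the algorithm.

**1.** Release $\ell$ requests of weight 1, alternately at the two ends, at times $1,1+T,1+2T,\dots$. Let $d_0$ be the distance from the vehicle to the first request at time 1. To serve them all, the vehicle must serve them in order, at intervals of at least 2. This requires
$$d_0+(\ell-1)(2-T)\le2.\tag{1}$$
If $d_0=0$, shuttling shows that (1) is also sufficient.

For $\ell=J+2$, condition (1) always fails, so $OPT(I)/W(I)\le1-1/(J+2)$.

For $\ell=\lfloor J/2\rfloor+2$, we have $(J+1)/2\le\ell-1\le J$, because $J\ge2$. So (1) holds for $d_0=0$ and fails for $d_0\ge1$. The adversary starts at an end for which $d_0\ge1$ has probability at least $1/2$. The competitive ratio is then at most $1-1/(2\ell)\le1-1/(J+4)$.

**2.** By Remark 2, it remains to move $J+2$ vehicles so that each request is served by $J+1$ of them. Let $d=2/J$, so that $1\le2-d\le T$. Call the points $1-jd$, $0\le j\le J$, *stations*. We maintain the following at each release time $t$:

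- each station holds an idle vehicle;
- the remaining vehicle, the *spare*, completes the moves already assigned to it at some point $z$, by time $t+\max\{|z|,1-|z|\}$.

This is easily arranged for the first request. Let a request appear at time $t$ at a point $x$, where $x\ge0$ by symmetry, and let $\eta=1-x$.

For $0\le j\le J-1$, the vehicle at $1-jd$ goes to $x$ and then to $1-(J-1-j)d$. It travels $|jd-\eta|+|(J-1-j)d-\eta|$. This is a convex function of $\eta$, equal to $2-d$ at $\eta=0$ and at $\eta=2-d\ge1$. Hence these $J$ vehicles serve the request and refill all stations other than $-1$ by time $t+T$.

One more vehicle is sent to $x$, and it will be the spare for the next request.

(a) If $z\le-1/2$, the spare goes on to the station $-1$, which it reaches by time $t+1$. The vehicle at $-1$ goes to $x$, arriving at time $t+1+x$.

(b) If $z>-1/2$, the spare goes on to $x$ and the vehicle at $-1$ stays. If $z\le1/2$, the spare arrives by time $t+1-|z|+|z-x|\le t+1+x$. If $z>1/2$, it arrives by time $t+z+|z-x|\le t+2-x$.

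In all cases this vehicle reaches $x$ by time $t+1+\max\{x,1-x\}\le t+2$. So it serves the request, and since $T\ge1$ both conditions hold at the next release. ∎

## 5 Randomised OPTiWinD with Small Delays

Throughout this section, $n\ge2$ and $0\le T\le1/2$.

**Theorem 3.** *Let $k=\min\{n,2\log_2(1/T)\}$. With release times at least 1, we have, as $k\to\infty$,*
$$\frac12+\frac{1-O(1/\log k)}{4k}\ \le\ \tilde\gamma_{n,T}\ \le\ \frac12+\frac{1+O(k^{-1/2})}{4k},$$
*where the implied constants are absolute.*

By Lemma 3, the excess over $1/2$ is limited by the probability of being near an end. In Section 5.1, the adversary drives this probability down to about $1/4$. Sections 5.2 and 5.3 construct a fleet that keeps about a quarter of its vehicles at each end and makes full use of them. Theorem 3 follows from Propositions 1 and 2.

### 5.1 The strategy of the adversary

The adversary lures the vehicle to the centre. A single lure is not enough, as a vehicle already at the centre could serve it and go straight to an end. We therefore use Lemma 2 a second time.

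**Proposition 1.** *If $K,L\ge1$ are integers with $K+L+3\le k/2$, then $\displaystyle\tilde\gamma_{n,T}\le\frac12+\frac{1+2/L}{8K}$.*

*Proof.* Consider a $\gamma$-competitive algorithm with $\gamma\ge1/2$, and fix $\epsilon>0$. Let $\tau=2^{-(K+L+3)}\ge T$ and $h=2^{K+1}\tau=2^{-L-2}$. Take the ladder $1=s_1,\dots,s_L$ with tolerance $2h$, which is allowed since $6h\,2^{L-1}\le1$.

Let $I_l$ consist of requests at 0 released at times $s_1,\dots,s_l$. Each request weighs at least $1/\epsilon$ times all the earlier ones together. On $I_l$, consider two events:

- $V_l$: the last request is served;
- $H_l$: at time $s_l+1+h$, the vehicle is at distance less than $h$ from an end.

Competitiveness gives $\Pr(V_l)\ge\frac12-\epsilon$.

Under $H_l$, the vehicle does not visit 0 during $[s_l+2h,s_l+2]$, and $|p(s)|\ge s-s_l-2h$ for all $s\le s_l+1$. So under $V_l\cap H_l$ it dashes from 0 at time $s_l$ with tolerance $2h$. By Lemma 2, some $l$ has $\Pr(V_l\cap H_l)\le1/L$. For this $l$,
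$$\Pr(H_l)\le\tfrac12+\epsilon+\tfrac1L .$$

One of the two ends accounts for at most half of this probability. As $L+2K\le n$, we may apply Lemma 3 to this end, with $I=I_l$ and $r=s_l+1+h$. Letting $\epsilon\to0$ gives the result. ∎

Taking $L=\lceil\sqrt k\rceil$ and $K=\lfloor k/2\rfloor-L-3$ gives the upper bound of Theorem 3.

### 5.2 Choosing departure times

Suppose that several vehicles wait at each end. We describe how two of them can leave each end at times that are good in hindsight. The method is to let vehicles leave on trial, and to call them back when a better time appears.

Let $m=\lceil\sqrt k\rceil+3000$, so that $\ln m>8$. Draw $U$ uniformly from $[0,1)$. For $S>0$, let $\theta(S)$ be the largest number of the form $m^{j+U}$, $j\in\mathbb Z$, that is at most $S$. Then
$$S<m\,\theta(S)\qquad\text{and}\qquad\mathbb E\,\theta(S)=S\int_0^1m^{-v}\,dv\le\frac S{\ln m}.\tag{2}$$

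A *slot* is a time interval $[\alpha,\beta)$ of length at most 1. The rule for a slot considers only the requests released in it. Simultaneous requests are processed one by one, in a fixed order.

**Definition 2.** A departure from $1$ at time $b\in[\alpha,\beta]$ *collects* a right request if $b\ge t-\eta$, and a left request if $b\le t+\eta$. Here $t$ and $\eta$ are the release time and depth of the request. For a departure from $-1$, left and right are exchanged. We write $F(b)$ and $G(a)$ for the weights collected by departures from $1$ at time $b$ and from $-1$ at time $a$.

The rule maintains two target times $b_1,b_2$ at the end $1$. Both are initially $\beta$. After each release, they are recomputed as follows.

(a) Let $\theta=\theta(S)$, where $S$ is the weight released so far in the slot. The current *round* consists of the request that first brought this weight to $\theta$ or more, and of all later requests.

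(b) Let $t^*$ be the release time of the second request of the current round, or $\beta$ if there is none.

(c) Let $D(b)$ be the weight of the left requests with $t+\eta\le b$. Let $b_1$ be the least $b\in[\alpha,\beta]$ with $D(b)\ge\theta$, or $\beta$ if there is none. Let $b_2=\max\{b_1,t^*\}$.

At time $\beta$ there is a *final adjustment*: each $b_i$ is replaced by $\beta$ if $F(\beta)>F(b_i)$.

For each $i$, a vehicle leaves $1$ at full speed when the clock reaches $b_i$. If $b_i$ changes later, this vehicle is *recalled* and returns to $1$ at full speed. The two vehicles that leave and are not recalled are the *runners*. The mirror rule, with target times $a_1,a_2$, gives two runners from $-1$.

**Lemma 4.** *A target time is never moved into the past. Moreover, suppose that the rule is applied in disjoint slots to an instance of $\mathcal I_{n,T}$. Then at any time, at most $k+4$ vehicles recalled at release times are on their way back to a given end.*

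*Proof.* A request released at time $t$ does not change $D(b)$ for $b<t$.

If the request starts a new round, the new $\theta$ exceeds all the weight previously released in the slot. Both new target times are then at least $t$.

Otherwise $\theta$ is unchanged. Each of $b_1$ and $t^*$ then either keeps its value, or is at least $t$ both before and after the release. The same follows for $b_2$. This proves the first claim, and shows that a release causes a recall only when it ends a round.

A round with a single request has $b_2=\beta$, so its end causes at most one recall. The end of any other round causes at most two. Hence there are at most $n$ recalls at release times at a given end.

Now let $T>0$, and fix $i\in\{1,2\}$ and a time $s$. Consider the vehicles sent for the $i$-th target, recalled at release times and not yet back at time $s$. Write their departure and recall times as
$$d_1<r_1\le d_2<r_2\le\dots\le d_\ell<r_\ell\le s .$$
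The $j$-th vehicle returns at time $2r_j-d_j>s$. Therefore
$$s-r_{j-1}\ge s-d_j>2(s-r_j)\qquad(2\le j\le\ell).$$
Also $s-r_1<r_1-d_1\le1$. If $\ell\ge2$, then $s-r_{\ell-1}\ge r_\ell-r_{\ell-1}\ge T$, and so $2^{\ell-2}T<1$. In all cases $\ell<\log_2(1/T)+2$.

Summing over $i$, the number of vehicles is at most $\min\{n,\,2\log_2(1/T)+4\}\le k+4$. ∎

For a request $f$ of the slot, let $\chi(f)$ be the number of runners that collect it, minus 2. There are four runners, so $|\chi(f)|\le2$. Fix an optimal offline itinerary for the whole instance. A request is *good* if this itinerary serves it and its depth is at most $1/4$.

**Lemma 5.** *Let $S>0$ be the weight of the requests of a slot, and $M$ the weight of those that are not good. Then*
$$\sum_f\delta_f\,\chi(f)\ \ge\ S-7\,\theta(S)-3mM,$$
*where the sum is over the requests of the slot.*

*Proof.* Write $\theta=\theta(S)$. If $M\ge\theta$, the right-hand side is less than $-2S$ by (2), and there is nothing to prove. Assume that $M<\theta$.

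The good requests of the slot are served during $[\alpha,\beta+2)$, so within a time span shorter than 3. A good left request and a good right request are at distance at least $3/2$. Hence the itinerary changes sides at most once while serving them. By symmetry, assume that it serves all the good right requests first.

For a good right request with parameters $t,\eta$ and a good left request with parameters $t',\eta'$, we have $t+(2-\eta-\eta')\le t'+2$. That is, $t-\eta\le t'+\eta'$. Let $b^*$ be the maximum of $\alpha$ and of the values $t-\eta$ over the good right requests. A departure from $1$ at time $b^*$ then collects every good request of the slot.

Let $\bar b_i,\bar a_i$ be the target times before the final adjustment, and $b_i,a_i$ those after it. Let $S^+$ and $S^-$ be the weights of the right and left requests.

For $b<b^*$ we have $D(b)\le M<\theta$, so $\bar b_1\ge b^*$. Hence the right requests not collected by $\bar b_1$ weigh less than $\theta$. By minimality of $\bar b_1$, so do the left requests it does not collect. Thus
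$$F(b_1)\ge F(\bar b_1)\ge S-2\theta .$$
By minimality of $\bar a_1$, the right requests collected by $\bar a_1$ weigh at least $S^+-\theta$. The final adjustment also ensures that $G(a_i)\ge G(\beta)\ge S^-$ for $i=1,2$.

Let $g$ be the first request of the last round, and $w$ its weight. The requests before $g$ weigh less than $\theta$, and those after $g$ are released at time $t^*$ or later. So postponing $\bar b_1$ to $\bar b_2$ can lose only left requests among $g$ and its predecessors. Likewise, postponing $\bar a_1$ to $\bar a_2$ can lose only right requests among them.

- If $g$ is a right request, then
$$F(b_2)\ge S-3\theta,\qquad G(a_1)\ge S^+-\theta,\qquad G(a_2)\ge S^-.$$
- If $g$ is a left request, it is collected by $\bar a_2\ge t^*$, and
$$F(b_2)\ge S-3\theta-w,\qquad G(a_1)\ge S^-,\qquad G(a_2)\ge S^+-2\theta+w.$$

In both cases $F(b_1)+F(b_2)+G(a_1)+G(a_2)\ge3S-7\theta$. Subtracting $2S$ gives the result. ∎

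### 5.3 The algorithm

The fleet consists of four *platoons* of $Q=\lfloor k\rfloor+4m+4$ vehicles each, and of $P=40m+8$ shuttles with a uniformly random phase. Its size is
$$N=4Q+P\le4k+56m+24 .$$
We imagine it running at all real times, with no request before time 1.

Draw $\phi$ uniformly from $[0,2)$, independently of $U$. The intervals $[\phi+2j,\phi+2j+2)$, $j\in\mathbb Z$, are *periods*. Each period is cut into $m+1$ equal intervals, of which the first $m$ are slots. The platoons move as follows.

(a) During a period, one platoon waits at each end and the other two cross the segment in opposite directions. When the period ends, the waiting platoons set off and the crossing platoons begin to wait.

(b) In each slot, the two waiting platoons apply the rule of Section 5.2.

(c) A runner goes on to the far end, turns round, and travels at full speed until it meets its own platoon, which it rejoins.

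These instructions can be carried out. A runner that leaves at time $a$ in the period $[0,2)$ meets its platoon at time $3+a/2<4$. So every platoon is complete when it begins to wait. A recalled vehicle is back within one slot length of its recall, hence by the end of the period. Finally, count the vehicles of a waiting platoon that are absent or about to leave. At most $\lfloor k\rfloor+4$ of them were recalled at release times, by Lemma 4, and each slot accounts for at most four others. So $Q$ vehicles suffice.

Set $\chi(f)=0$ if $f$ is not released in a slot.

**Lemma 6.** *For every request $f$ of depth $\eta$, the number $c(f)$ of vehicles that serve it satisfies*
$$\mathbb E\,c(f)\ \ge\ \frac N2+\mathbb E\,\chi(f)+12m\eta .$$

*Proof.* By symmetry, let $f$ be located at $x=1-\eta\ge0$. Measure time from the start of the period in which $f$ is released. Its release time $t$ is then uniform in $[0,2)$.

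*A bound that always holds.* At the start of every period, a group of $Q-2m$ vehicles sets off from each end. So during $[t,t+2)$, one such group passes $x$ in each direction. The two groups belong to different platoons, because a platoon waits for time 2 between crossings. Hence the number of platoon vehicles that serve $f$ is at least
$$2Q-4m\ \ge\ 2Q+\chi(f)-(4m+2).$$

*A better bound when $\eta\le t\le2-3\eta$.* This condition fails with probability at most $2\eta$. When it holds, the following distinct vehicles serve $f$.

- All $Q$ vehicles of the platoon crossing towards $1$. Its main group passes $x$ at time $2-\eta\ge t$. A runner of this platoon touches $1$ at some time $a\in[0,2)$ and rejoins the group at time $1+a/2$. If $1+a/2\le2-\eta$, it passes $x$ with the group. Otherwise it passes $x$ at time $a-\eta>2-3\eta\ge t$.
- The $Q-2m$ vehicles that set off from $1$ at time 2. They pass $x$ at time $2+\eta\le t+2$.
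- Each runner of this period that leaves $1$ at a time $b\ge t-\eta$. It passes $x$ at time $b+\eta\in[t,t+2]$.
- Each runner of this period that leaves $-1$ at a time $a\le t+\eta$. It passes $x$ at time $a+2-\eta\in[t,t+2]$.

The last two items give at least two vehicles for each slot of the period that does not contain $t$. They give $2+\chi(f)$ vehicles for the slot containing $t$, if there is one. The total is at least $2Q+\chi(f)$.

The platoons thus contribute at least $2Q+\mathbb E\,\chi(f)-(8m+4)\eta$ in expectation. By Lemma 1(b), the shuttles contribute $P/2+(20m+4)\eta$. Adding the two proves the lemma. ∎

**Proposition 2.** *Let $\rho=\frac m{m+1}\big(1-\frac7{\ln m}\big)>0$. Then $\displaystyle\tilde\gamma_{n,T}\ge\frac12+\frac{\rho}{4k+56m+24}$.*

*Proof.* Fix an instance, and write $W$ and $OPT$ for $W(I)$ and $OPT(I)$. The requests that are not good weigh at most $W-OPT+4\sum_f\delta_f\eta_f$.

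Sum Lemma 5 over the non-empty slots. Take the expectation over $U$ using (2), and then over $\phi$. Each request lies in a slot with probability $m/(m+1)$, so
$$\mathbb E\sum_f\delta_f\,\chi(f)\ \ge\ \rho W-3m(W-OPT)-12m\sum_f\delta_f\eta_f .$$
By Remark 2 and Lemma 6,
$$N\cdot\mathbb E\,ALG\ \ge\ \Big(\frac N2+\rho\Big)W-3m(W-OPT)\ \ge\ \Big(\frac N2+\rho\Big)OPT,$$
where the last step uses $3m\le N/2$ and $W\ge OPT$. ∎

Since $m=\Theta(\sqrt k)$, this gives the lower bound and completes the proof of Theorem 3.

### 5.4 Requests at the ends only

The requests at the centre in Section 5.1 are necessary: without interior requests, the excess over $1/2$ is asymptotically twice as large.

**Theorem 4.** *For the instances of $\mathcal I_{n,T}$ whose requests all lie in $\{-1,1\}$, the optimal randomised competitive ratio is $\frac12+\frac{1+o(1)}{2k}$ as $k\to\infty$.*

*Proof.* The proof of Lemma 3 adds requests only at the ends. Apply it with $I$ empty, $r=1$, $K=\lfloor k/2\rfloor-1$ and $\tau=2^{-K-1}\ge T$. One end has $q\le1/2$, so the ratio is at most $\frac12+\frac1{4K}$.

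For the algorithm, place a team of $Q$ vehicles at each end, and apply the rule of Section 5.2 in the slots $[j,j+1)$. A runner crosses the segment and belongs to the opposite team from the next slot onwards. Each team thus starts every slot with $Q$ members.

Enough of them are present. Besides those counted in Lemma 4, at most ten are absent or about to leave: four sent in the current slot, two recalled at the end of the previous slot, and four runners arriving from the two previous slots. We have $\lfloor k\rfloor+14\le Q$.

A crossing or a recalled excursion lasts at most time 2. So a request $f$ is served by all members of the team at its end, except possibly the two runners of its slot. It is also served by every runner of the slot that collects it. Hence $c(f)\ge Q+\chi(f)$.

As $3m\le Q$, the computation of Proposition 2 applies with $N=2Q$ and all depths zero. It gives the ratio $\frac12+\frac\rho{2Q}$, and $Q=k+O(\sqrt k)$. ∎

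## 6 Generalisation to Geodesic Metric Spaces

As in the deterministic case [7], the negative results are not specific to the segment.

**Proposition 3.** *Let $(Y,d)$ be a geodesic metric space of diameter 2, with two points $A,B$ at distance 2 and an arbitrary origin. With windows of length 2, the optimal randomised performance and competitive ratio on $Y$ are at most $\tilde\lambda_{n,T}$ and $\tilde\gamma_{n,T}$.*

*Proof.* Let $\iota:[-1,1]\to Y$ be a geodesic from $A$ to $B$, and let $\pi(y)=d(A,y)-1$. The map $\pi:Y\to[-1,1]$ is 1-Lipschitz, and $\pi(\iota(x))=x$.

Given an algorithm on $Y$, we build one on the segment. Each request $(x,t,\delta)$ is passed on as $(\iota(x),t+1,\delta)$. At each time $s\ge1$, the vehicle occupies the image under $\pi$ of the simulated position at time $s+1$. Its position at time 1 does not depend on the requests, so it can be reached from 0.

This algorithm serves every request that the simulated one serves. The offline optimum on $Y$ is at least that on the segment, since any point of the geodesic can be reached by time 2. Any guarantee on $Y$ therefore also holds on the segment. ∎

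## 7 Conclusion

Without delay, randomisation raises the competitive ratio of OPTiWinD on the segment from $1/n$ to $1/2$, and to no larger constant. When the vehicle has one time unit to position itself, the further gain from reading the requests is asymptotically $1/(4\min\{n,2\log_2(1/T)\})$. Under the same assumption, for $1\le T<2$ and enough requests, a randomised online algorithm has the same worst-case performance as the offline optimum.

The exact randomised ratio for a fixed $T\in(0,2)$ remains open, as does the exact performance for $0<T<1$. We also do not know whether the guarantee of Theorem 3 persists when requests may appear before time 1.

## References

[1] S. Alpern, T. Bui, T. Lidbetter and K. Papadaki (2022). Continuous patrolling games. *Operations Research* 70(6), 3076–3089.

[2] S. Alpern, T. Lidbetter, A. Morton and K. Papadaki (2016). Patrolling a pipeline. In *Decision and Game Theory for Security (GameSec 2016)*, Springer, 129–138.

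[3] B. Awerbuch, Y. Bartal, A. Fiat and A. Rosén (1994). Competitive non-preemptive call control. In *Proceedings of SODA 1994*.

[4] Y. Azar and A. Vardi (2015). TSP with time windows and service time. arXiv:1501.06158.

[5] S. Chawla and D. Christou (2023). Online time-windows TSP with predictions. arXiv:2304.01958.

[6] M. Chrobak and C. Kenyon-Mathieu (2006). Competitiveness via doubling. *SIGACT News* 37(4).

[7] M. Demange, D. Ellison and B. Jouve (2021). Orienteering problem with time-windows and updating delay. *Theoretical Computer Science* 863. Also on arXiv, January 2022.

[8] S. Gutiérrez, S. O. Krumke, N. Megow and T. Vredeveld (2006). How to whack moles. *Theoretical Computer Science* 361, 329–341.

[9] S. Irani, X. Lu and A. Regan (2004). On-line algorithms for the dynamic traveling repair problem. *Journal of Scheduling* 7(3), 243–258.
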